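# Longest chains of the min-cut order and small eigenvalues of random tensor networks with equal bond dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Gaussian random tensor network on a fixed connected graph, with all bond dimensions equal and tending to infinity. Its rescaled entanglement spectrum converges to a measure $\mu_P$ that depends only on the *min-cut partial order* $P$. We determine, up to constant factors, the mass of this measure near zero for every such network with at least two min-cuts, series-parallel or not. Suppose that the longest chains of $P$ have $h$ elements, cover $N$ elements in total, and have indicator vectors spanning an affine space of dimension $d$. Then
$$\mu_P([0,\varepsilon])\asymp\big(\varepsilon\,\log^{N-h+d}(1/\varepsilon)\big)^{1/(h+1)}\qquad(\varepsilon\to0).$$
As a consequence, the number of *order morphisms* from $P$ to the lattice of non-crossing partitions of $n$ points satisfies no linear recurrence in $n$ with polynomial coefficients when $h+1$ does not divide $N-h+d$.

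## 1. Introduction

The minimal cuts of a graph control the entanglement of the tensor networks built on it. If every bond has dimension $D$, the Schmidt rank between two boundary regions is at most $D^{\operatorname{mincut}}$. For random tensors and large $D$, the entanglement entropy attains the corresponding bound to leading order [Hay+16]. When the min-cut is unique, the spectrum is asymptotically flat. When several min-cuts compete, it has a nontrivial limiting shape [Has17, FLN25].

Hu and Nechita [HN25] described this shape through a canonical partial order $P$ derived from the family of all min-cuts, building on [PQ80, FLN25]. The $n$-th moment of the limiting measure $\mu_P$ counts the order morphisms from $P$ to the non-crossing partition lattice $NC(n)$. In the series-parallel case, $\mu_P$ is an iterated classical and free multiplicative convolution of Marchenko–Pastur laws. No comparable formula is known in general. Xu, Fu, Qiao and Tao [XFQT26] recently realized $\mu_P$ by a circuit of overlapping Ginibre matrices, and proved that the rescaled largest eigenvalue of the network converges to the right endpoint of its support.

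We ask about the other end of the spectrum: *how many Schmidt coefficients are close to zero, and which features of the min-cut order decide this?* The question measures how robustly a network attains its min-cut rank. The origin already plays a role in [Has17], where the possibility of an atom at zero prevents a deduction of the asymptotic quantum max-flow min-cut theorem from weak convergence alone.

Two cases are classical. A chain with $h$ elements gives a Fuss–Catalan law, whose mass in $[0,\varepsilon]$ has order $\varepsilon^{1/(h+1)}$ [BBCC11]. An antichain with $w$ elements gives a product of independent Marchenko–Pastur variables, and the mass has order $\varepsilon^{1/2}\log^{w-1}(1/\varepsilon)$. Series-parallel orders can be approached through the $S$-transform of measures with regularly varying tails [KS22]. We know of no earlier determination of this mass outside that class. For a different model, Hermitian matrices with a variance profile, Krüger and Renfrew [KR21] found a singularity at zero whose exponent is also given by a longest chain.

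We use the following notation. We write $\mathbb N=\{0,1,\dots\}$, and $x(S)=\sum_{v\in S}x_v$ for a vector $x$. An *ideal* of a poset is a downward closed subset. For $t>0$ we put $L(t)=1+\max\{0,\log(1/t)\}$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend only on $P$ and on the parameter $\zeta$ introduced below.

For a nonempty finite poset $P$, let $h$ be the number of elements of a longest chain. Let $N$ be the number of elements lying on some longest chain, and let $d$ be the dimension of the affine hull of the indicator vectors of the longest chains. Put
$$\kappa=N-h+d .$$
Our main result is Theorem 5.1.

**Theorem (Informal).** *For a connected Gaussian network with equal bond dimensions and at least two min-cuts, the limiting entanglement spectrum satisfies*
$$\mu_P([0,\varepsilon])\asymp\varepsilon^{\frac1{h+1}}\big(\log(1/\varepsilon)\big)^{\frac{\kappa}{h+1}}\qquad(\varepsilon\to0).$$

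Thus only the longest chains affect the two exponents. The logarithm is absent exactly when the longest chain is unique. The exact power of the logarithm has an enumerative consequence, proved in Theorem 5.4.

**Theorem (Informal).** *Let $P$ be a nonempty finite poset. If $h+1$ does not divide $\kappa$, the number of order morphisms $P\to NC(n)$ satisfies no linear recurrence in $n$ with polynomial coefficients. If $P$ has more than one longest chain, the generating function of these numbers is transcendental.*

To prove the first theorem, we write $\mu_P$ as the law of $X^*X$, where $X$ is a product of partially commuting circular elements, and study the large singular values of $X^{-1}$. The upper bound comes from splitting the inverse into a part of small rank and a part of controlled $L^2$ norm. The tail of the inverse is too heavy for our moment estimates to give a lower bound directly. We therefore place it in an analytic family, prove the lower bound where the tail is lighter, and carry it back by convexity.

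Section 2 contains the combinatorics of longest chains, and Section 3 sets up the operator model. The two bounds are proved in Section 4. Section 5 deduces the theorems above and gives examples. The results quoted from free probability and operator theory are stated in Appendix A.

## 2. The min-cut partial order and its longest chains

### 2.1. The measure of a poset

Let $G$ be a finite connected multigraph without loops, with a source $A$ and a sink $B$ that are not adjacent. Every edge carries $\mathbb C^D$, so integer capacities are represented by parallel edges. The vertices other than $A,B$ carry independent standard complex Gaussian tensors. Contracting them gives a vector $|\psi_G\rangle\in\mathcal H_A\otimes\mathcal H_B$. Put
$$\rho_B=\operatorname{Tr}_A|\psi_G\rangle\langle\psi_G|,\qquad \tilde\rho_B=\rho_B/\mathbb E\operatorname{Tr}\rho_B,\qquad R=D^{\operatorname{mincut}(G)}.$$
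The rank of $\tilde\rho_B$ is at most $R$. We denote its $R$ largest eigenvalues by $\lambda_1,\dots,\lambda_R$.

Following [HN25], write $x\le_{\operatorname{mincut}}y$ if every min-cut with $y$ on the source side also has $x$ on the source side. Identify vertices that precede each other, and delete the classes of $A$ and $B$. We call the resulting poset $P$ the *min-cut poset*. It is nonempty exactly when there are at least two min-cuts. Every finite poset occurs in this way [HN25, Section 2.4].

Let $\operatorname{Ord}(P,NC(n))$ be the set of order-preserving maps from $P$ to $NC(n)$. By [FLN25] and [HN25, Section 3.4],
$$\lim_{D\to\infty}\frac1R\,\mathbb E\sum_{i=1}^R(R\lambda_i)^n=m_n(P):=|\operatorname{Ord}(P,NC(n))|. \tag{2.1}$$

**Definition 2.1.** The measure $\mu_P$ is the probability measure with moments $m_n(P)$.

Since $m_n(P)\le4^{n|P|}$, this measure is unique and compactly supported. It is the weak limit of the mean empirical distribution of the numbers $R\lambda_i$.

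### 2.2. Longest chains

From now on $P$ is a poset with $p\ge1$ elements. The *level* of $v\in P$ is the largest number of elements of a chain with top element $v$. Each level is an antichain, and the $i$-th element of a longest chain has level $i$.

**Definition 2.2.** An element is *critical* if it lies on a longest chain. We denote by $C_i$ and $U_i$ the sets of critical and non-critical elements of level $i$, and put $C=\bigcup_iC_i$. For $1\le i<h$, a *junction at level $i$* is a connected component of the comparability graph on $C_i\cup C_{i+1}$. We write it as $(I,I')$, with $I\subseteq C_i$ and $I'\subseteq C_{i+1}$.

Both sides of a junction are nonempty. Let $H\subseteq\mathbb R^C$ be the affine hull of the indicator vectors of the longest chains, so that $N=|C|$ and $d=\dim H$.

**Lemma 2.3.**

1. *The set $U_h$ is empty, and $U_i\cup C_{i+1}$ is an antichain for $i<h$.*
2. *We have*
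$$H=\{z\in\mathbb R^C:\ z(C_1)=1,\ \ z(I)=z(I')\text{ for every junction }(I,I')\}.$$
*If there are $k$ junctions, then $d=N-k-1$.*

*Remark 2.4.* It follows that $\kappa=2N-h-k-1$. This can be read from the Hasse diagram without listing the longest chains.

*Proof.* (1) Every element of level $h$ is critical. Suppose that $v<w$, where $v$ has level $i$ and $w\in C_{i+1}$. Take a chain of $i$ elements ending at $v$, and continue it from $w$ along a longest chain. The result has $h$ elements, so $v$ is critical.

(2) A longest chain meets $I$ if and only if it meets $I'$. This gives one inclusion.

Conversely, suppose that $z(I)=z(I')$ for every junction. A junction is a connected bipartite graph whose two sides have equal total weight. Removing the leaves of a spanning tree one at a time, we find real edge weights whose sum at each vertex $v$ is $z_v$.

Every edge of every junction lies on a longest chain. After adding to $z$ a large multiple of the sum of all longest chains, we may therefore take all vertex and edge weights positive. They then form a flow from $C_1$ to $C_h$, and such a flow is a positive combination of longest chains. Hence the original $z$ is a linear combination of longest chains. The coefficients sum to $z(C_1)$, which proves the other inclusion.

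Finally, list the equation $z(C_1)=1$ first, and then the junction equations by increasing level. The equation for $(I,I')$ is the first one to involve the coordinates in $I'$. The $k+1$ equations are therefore independent. ∎

We will also use an elementary counting fact. An affine subspace of dimension $r$ contains at most $K^r$ integer points of a box with $K$ integer values in each coordinate, because some $r$ coordinates determine the others.

## 3. An operator model for graph-dependent measures

### 3.1. Definition

Label the elements of $P$ by $1,\dots,p$ along a linear extension. For each $v$, let $\mathcal M_v$ be the tracial von Neumann algebra generated by a Haar unitary $u_v$ and a positive element $a_v$ that is $*$-free from it. We take $a_v$ with the quarter-circular density $\pi^{-1}\sqrt{4-x^2}$ on $[0,2]$, so that $c_v=u_va_v$ is a standard circular element.

Let $(\mathcal M,\tau)$ be the graph product of these algebras in which $\mathcal M_v$ and $\mathcal M_w$ commute when $v$ and $w$ are incomparable (Appendix A).

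**Definition 3.1.** For real $\zeta$, we put
$$X=c_1\cdots c_p,\qquad Y(\zeta)=(u_1a_1^{-\zeta})\cdots(u_pa_p^{-\zeta}).$$

The second product is taken in the algebra of operators affiliated with $\mathcal M$. Since $Y(1)=(X^*)^{-1}$, we have
$$|Y(1)|^2=(X^*X)^{-1}. \tag{3.1}$$

**Lemma 3.2.** *The distribution of $X^*X$ is $\mu_P$.*

*Remark 3.3.* This is the limiting form of the Ginibre circuit of [XFQT26, Appendix M]. Matrices acting on overlapping tensor factors are known to model graph products [CC21]. We include a direct proof.

*Proof.* Place the letters of $(X^*X)^n$ on a circle. By (A.1), $\tau((X^*X)^n)$ counts the following families: for each $v$, a non-crossing pairing of the letters $c_v$ with the letters $c_v^*$, such that the pairings of comparable elements do not cross each other.

The $k$-th copy of $X^*X$ reads $c_p^*\cdots c_1^*c_1\cdots c_p$. Let $\alpha_{v,k}$ be the arc from $c_v^*$ to $c_v$ inside this copy. The chords of the pairing at $v$ cut the disc into regions. Put $k$ and $k'$ in the same block of $\pi_v$ when $\alpha_{v,k}$ and $\alpha_{v,k'}$ border the same region. This is the usual bijection from non-crossing pairings of $2n$ points to $NC(n)$. Its inverse joins the end of each arc to the start of the cyclically next arc in the same block.

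If $v<w$ in $P$, then $\alpha_{v,k}$ lies in the interior of $\alpha_{w,k}$. A chord at $v$ joining the arcs numbered $k$ and $k'$ thus avoids all chords at $w$ exactly when $k,k'$ lie in one block of $\pi_w$. Hence the two pairings do not cross if and only if $\pi_v\le\pi_w$. ∎

### 3.2. Dyadic decomposition

For $j\in\mathbb N$, let $q_{v,j}$ be the spectral projection of $a_v$ on which its distribution function takes values in $(2^{-j-1},2^{-j}]$. That function lies between $x/2$ and $x$ on $[0,2]$, so
$$\tau(q_{v,j})=2^{-j-1},\qquad 2^{j-1}q_{v,j}\le a_v^{-1}q_{v,j}\le2^{j+1}q_{v,j}. \tag{3.2}$$

Fix $\zeta>1/2$ and put $\theta=2\zeta-1>0$. For $\mathbf j=(j_v)\in\mathbb N^P$ and $J\in\mathbb N$, define
$$Y_{\mathbf j}=\prod_{v=1}^p u_va_v^{-\zeta}q_{v,j_v},\qquad Y^J(\zeta)=\sum_{\mathbf j\in\{0,\dots,J\}^P}Y_{\mathbf j}.$$
We write $\operatorname{rk}$ for the normalized rank and $s_t$ for the generalized singular numbers (Appendix A). Replacing one factor at a time gives $\operatorname{rk}(Y(\zeta)-Y^J(\zeta))\le p2^{-J-1}$. By (A.3),
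$$s_t(Y^J(\zeta))\longrightarrow s_t(Y(\zeta))\quad\text{as }J\to\infty,\text{ for almost every }t. \tag{3.3}$$

If $x_v,y_v\in\mathcal M_v$ have trace zero, then
$$\tau\big((x_1\cdots x_p)^*\,y_1\cdots y_p\big)=\prod_v\tau(x_v^*y_v), \tag{3.4}$$
because only one partition in (A.1) has no singleton. The $Y_{\mathbf j}$ are therefore orthogonal in $L^2(\tau)$, and by (3.2),
$$\|Y_{\mathbf j}\|_2^2\asymp2^{\theta j(P)}. \tag{3.5}$$

The next lemma is the cut bound for the rank in this setting.

**Lemma 3.4.** *Let $P=P_-\sqcup Q\sqcup P_+$, where $Q$ is an antichain and both $P_-$ and $P_-\cup Q$ are ideals. For $\mathbf k\in\mathbb N^Q$ and finite sets $\mathcal R_\pm\subseteq\mathbb N^{P_\pm}$,*
$$\operatorname{rk}\Big(\sum_{\mathbf j\in\mathcal R_-\times\{\mathbf k\}\times\mathcal R_+}Y_{\mathbf j}\Big)\le2^{-k(Q)}.$$

*Proof.* Any two linear extensions differ by swaps of adjacent incomparable elements, and these swaps do not change $Y_{\mathbf j}$. We may thus list the factors in the order $P_-,Q,P_+$. The sum then factors into three operators. The middle one is unchanged by right multiplication by the projection $\prod_{v\in Q}q_{v,k_v}$, whose trace is $2^{-k(Q)-|Q|}$. ∎

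## 4. Singular numbers of the inverse

For $\zeta>1/2$ and $t>0$, define $\omega_\zeta(t)>0$ by
$$\omega_\zeta(t)^2=t^{-1-h\theta}\,L(t)^{(N-h)\theta+d},\qquad\theta=2\zeta-1 .$$
This function is decreasing in $t$. Since $L(xt)\le L(x)L(t)$, it satisfies
$$\omega_\zeta(xt)\le\omega_\zeta(x)\,\omega_\zeta(t)\qquad(x,t>0). \tag{4.1}$$

**Theorem 4.1.** *For every nonempty finite poset $P$ and every $\zeta>1/2$,*
$$s_t(Y(\zeta))\asymp\omega_\zeta(t)\qquad\text{for all sufficiently small }t>0.$$

*Remark 4.2.* Only the case $\zeta=1$ concerns tensor networks, but our proof of that case uses two other values of $\zeta$. What links them is that $\log\omega_\zeta(t)$ is an affine function of $\zeta$.

We work along a sequence of scales. For an integer $\Lambda\ge1$, put
$$t_\Lambda=\frac{2^{-\Lambda}}{\Lambda},\qquad \ell=\lfloor\log_2\Lambda\rfloor,\qquad z_v=j_v-\ell\quad(v\in C).$$
Then $t_\Lambda\le4t_{\Lambda+1}$ and $L(t_\Lambda)\asymp\Lambda\asymp2^\ell$. Consequently,
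$$t_\Lambda\,\omega_\zeta(t_\Lambda)^2\asymp2^{\theta(h\Lambda+N\ell)}\Lambda^d. \tag{4.2}$$

### 4.1. The upper bound

**Lemma 4.3.** *For every nonempty $Q\subseteq C$ and every real $y$,*
$$\sum_{\mathbf j\in\mathbb N^Q:\ z(Q)>\Lambda+y}2^{-j(Q)}\lesssim(1+|y|)^p\,2^{-y}\,t_\Lambda .$$

*Proof.* Let $m=|Q|$ and let $k$ be an integer. The number of vectors with $z(Q)=\Lambda+k$ is at most
$$(\Lambda+|k|+m\ell+1)^{m-1}\lesssim(1+|k|)^p\Lambda^{m-1}.$$
Each of them contributes $2^{-\Lambda-k-m\ell}\lesssim2^{-\Lambda-k}\Lambda^{-m}$. Summing over $k>y$ gives the claim. ∎

**Lemma 4.4.** *For $\zeta>1/2$, we have $s_t(Y^J(\zeta))\lesssim\omega_\zeta(t)$ for all $t>0$, uniformly in $J$. The same bound holds for $Y(\zeta)$.*

*Proof.* Fix $J$ and $\Lambda$, and let $\gamma=h/(h+1)$. For $\mathbf j\in\{0,\dots,J\}^P$, put
$$\sigma_i=\Lambda-z(C_i),\qquad\nu_i=j(U_i).$$
We submit $\mathbf j$ to a sequence of tests. For $i=1,\dots,h$ in turn, we check in the order shown that

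- (a$_i$) $\sigma_i\ge\gamma\nu_i$;
- (b$_i$) $z(I')-z(I)\le2\sigma_i$, with one test for each junction $(I,I')$ at level $i$, taken in a fixed order;
- (c$_i$) $\sigma_{i+1}\ge\gamma\nu_i$.

For $i=h$ only (a$_h$) is performed. Let $Z$ be the sum of the $Y_{\mathbf j}$ over the indices that pass every test. We show that
$$\operatorname{rk}(Y^J(\zeta)-Z)\lesssim t_\Lambda,\qquad\|Z\|_2^2\lesssim t_\Lambda\,\omega_\zeta(t_\Lambda)^2. \tag{4.3}$$

*The rank.* Group the remaining indices by the first test they fail. The number of tests depends only on $P$, so it suffices to show that the sum over each group has rank $\lesssim t_\Lambda$. Let $P_{<i}$ be the set of elements of level less than $i$.

For the test (a$_i$), take $P_-=P_{<i}$ and $Q=C_i\cup U_i$. This test and all earlier ones involve only coordinates in $P_-\cup Q$. Once $\mathbf j|_Q$ is fixed, the group is therefore a product set as in Lemma 3.4. Failure means $z(C_i)>\Lambda-\gamma\nu_i$. By Lemma 4.3, the rank is
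$$\lesssim t_\Lambda\sum_{\mathbf j\in\mathbb N^{U_i}}(1+\nu_i)^p\,2^{-(1-\gamma)\nu_i}\lesssim t_\Lambda .$$

For the test (c$_i$), take $P_-=P_{<i}\cup C_i$ and $Q=U_i\cup C_{i+1}$. This is an antichain by Lemma 2.3. Again all tests so far involve only $P_-\cup Q$, and the same estimate applies with $C_{i+1}$ in place of $C_i$.

For the test (b$_i$) at a junction $(I,I')$, take
$$P_-=P_{<i}\cup U_i\cup I,\qquad Q=(C_i\setminus I)\cup I'.$$
The set $Q$ is an antichain because $(I,I')$ is a connected component. Both $P_-$ and $P_-\cup Q$ are ideals. This time we fix $\mathbf j|_Q$ and also the integer value $\sigma$ of $\sigma_i$, which is nonnegative because (a$_i$) was passed. The conditions defining the group then separate as follows.

- The equation $\sigma_i=\sigma$, and the tests up to and including (a$_i$), restrict only the coordinates in $P_-$.
- An earlier junction $(\tilde I,\tilde I')$ at level $i$ imposes $z(\tilde I')\le z(\tilde I)+2\sigma$. Since $\tilde I\subseteq Q$, this restricts only the coordinates in $P_+$.
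- Since $z(Q)=\Lambda-\sigma+z(I')-z(I)$, failure of the present test means $z(Q)>\Lambda+\sigma$. This involves only the fixed data.

Thus Lemma 3.4 applies. By Lemma 4.3, the rank is $\lesssim t_\Lambda\sum_{\sigma\ge0}(1+\sigma)^p2^{-\sigma}\lesssim t_\Lambda$.

*The norm.* Suppose that $\mathbf j$ passes all tests. Then every $\sigma_i$ is nonnegative. Put $\Sigma=\sum_i\sigma_i$. Since $U_h$ is empty,
$$\sum_i\nu_i\le\frac1\gamma\sum_{i<h}\min\{\sigma_i,\sigma_{i+1}\}\le\frac1\gamma\Big(\Sigma-\max_i\sigma_i\Big)\le(1-h^{-2})\,\Sigma .$$
It follows that
$$j(P)=h\Lambda+N\ell-\Sigma+\sum_i\nu_i\le h\Lambda+N\ell-\Sigma/h^2. \tag{4.4}$$

We count the indices with a given value of $\Sigma$. Every non-critical coordinate lies in $[0,\Sigma]$, and $z(C_1)$ lies in $[\Lambda-\Sigma,\Lambda]$. The differences $z(I')-z(I)$ at level $i$ are each at most $2\Sigma$, and they add up to $\sigma_i-\sigma_{i+1}\ge-\Sigma$. So each of them lies in $[-2p\Sigma,2\Sigma]$.

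By Lemma 2.3 we have listed $p-d$ integers, so they can be chosen in $\lesssim(1+\Sigma)^p$ ways. By the same lemma, each choice confines $z$ to a translate of $H$. Moreover, $\sigma_i\ge0$ gives $0\le j_v\le(p+1)\Lambda$ for $v\in C_i$. The number of indices is therefore $\lesssim(1+\Sigma)^p\Lambda^d$. Orthogonality, (3.5) and (4.4) now give
$$\|Z\|_2^2\lesssim2^{\theta(h\Lambda+N\ell)}\Lambda^d\sum_{\Sigma\ge0}(1+\Sigma)^p\,2^{-\theta\Sigma/h^2}.$$
The series converges, so (4.2) completes the proof of (4.3).

*Conclusion.* By (4.3) and (A.3), there is a constant $K\ge2$ such that
$$s_{Kt_\Lambda}(Y^J(\zeta))\le s_{t_\Lambda}(Z)\le t_\Lambda^{-1/2}\|Z\|_2\lesssim\omega_\zeta(t_\Lambda).$$
Given $0<t<1$, take the least $\Lambda$ with $Kt_\Lambda\le t$. Then $t_\Lambda\ge t/(4K)$, so $\omega_\zeta(t_\Lambda)\lesssim\omega_\zeta(t)$ by (4.1). For $t\ge1$ the singular numbers vanish. The bound passes to $Y(\zeta)$ by (3.3) and right continuity. ∎

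For the rest of this section, we use the rescaled singular numbers
$$g_{\zeta,t}(x)=\frac{s_{xt}(Y(\zeta))}{\omega_\zeta(t)}\qquad(x>0).$$
They are non-increasing in $x$. Lemma 4.4 and (4.1) give
$$g_{\zeta,t}(x)\lesssim\omega_\zeta(x)\quad\text{uniformly in }x,t>0. \tag{4.5}$$

### 4.2. The lower bound for small exponents

We test $Y(\zeta)$ against an operator built from the longest chains. Put
$$e_{v,j}=2^{(j+1)/2}u_vq_{v,j},\qquad E_{\mathbf j}=e_{1,j_1}\cdots e_{p,j_p}.$$
The $E_{\mathbf j}$ are orthonormal by (3.4).

**Definition 4.5.** Let $\mathcal T\subseteq\mathbb N^P$ consist of the indices that vanish outside $C$ and for which $z$ is a sum of $\Lambda$ indicator vectors of longest chains, with repetitions allowed. We put
$$T=|\mathcal T|^{-1/2}\sum_{\mathbf j\in\mathcal T}E_{\mathbf j}.$$

Using only $d+1$ affinely independent chains, we see that
$$|\mathcal T|\ge\binom{\Lambda+d}{d}\gtrsim\Lambda^d. \tag{4.6}$$

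**Lemma 4.6.** *We have $\|T\|_2=1$ and $\|T\|_4^4\lesssim t_\Lambda^{-1}$. For $\zeta>1/2$ and $J\ge\Lambda+\ell$,*
$$\tau\big(T^*Y^J(\zeta)\big)\gtrsim t_\Lambda^{1/2}\,\omega_\zeta(t_\Lambda).$$

*Proof.* The first claim follows from orthonormality. Every $\mathbf j\in\mathcal T$ has $j(P)=h\Lambda+N\ell$. By (3.4) and (3.2),
$$\tau\big(T^*Y^J(\zeta)\big)=|\mathcal T|^{-1/2}\sum_{\mathbf j\in\mathcal T}\prod_v2^{(j_v+1)/2}\tau(a_v^{-\zeta}q_{v,j_v})\asymp|\mathcal T|^{1/2}\,2^{\theta(h\Lambda+N\ell)/2}.$$
The last claim thus follows from (4.6) and (4.2).

For the fourth moment, apply (A.1) to $\tau(E_{\mathbf i}^*E_{\mathbf j}E_{\mathbf k}^*E_{\mathbf l})$. All letters have trace zero. The four letters at $v$ must therefore form one of the two non-crossing pairings, or a single block. The pairings contribute
$$\Delta_v=\mathbf 1[i_v=j_v,\ k_v=l_v]\qquad\text{and}\qquad\Delta'_v=\mathbf 1[i_v=l_v,\ j_v=k_v].$$
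The single block contributes the fourth free cumulant, which equals
$$2^{i_v+1}\,\mathbf 1[i_v=j_v=k_v=l_v]-\Delta_v-\Delta'_v .$$
Two blocks of size four always cross, so the elements carrying such a block form an antichain. Expanding the cumulants, we obtain
$$\big|\tau(E_{\mathbf i}^*E_{\mathbf j}E_{\mathbf k}^*E_{\mathbf l})\big|\lesssim\sum_{Q,S,S'}2^{i(Q)}\prod_{v\in Q}\mathbf 1[i_v=j_v=k_v=l_v]\prod_{v\in S}\Delta_v\prod_{v\in S'}\Delta'_v ,$$
where the sum runs over the partitions $P=Q\sqcup S\sqcup S'$ with $Q$ an antichain. In each nonzero term, $\mathbf i$ and $\mathbf k$ determine $\mathbf j$ and $\mathbf l$. Hence
$$\|T\|_4^4\lesssim\frac1{|\mathcal T|^2}\sum_{Q\text{ antichain}}\ \sum_{\mathbf i\in\mathcal T}2^{i(Q)}\,\#\{\mathbf k\in\mathcal T:\mathbf k|_Q=\mathbf i|_Q\}. \tag{4.7}$$

Let $m=|Q\cap C|$. If $m=0$, then $i(Q)=0$, and $Q$ contributes at most $1$ to the right side of (4.7).

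Suppose that $m\ge1$. A chain meets $Q$ at most once, so $2^{i(Q)}\le2^{\Lambda+m\ell}\le2^\Lambda\Lambda^m$. Each element of $Q\cap C$ lies on a longest chain, so the projection of $H$ to $\mathbb R^{Q\cap C}$ contains all $m$ coordinate vectors. The fibres of this projection thus have dimension at most $d-m+1$.

For indices in $\mathcal T$, the vector $z$ lies in $\Lambda H\cap\{0,\dots,\Lambda\}^C$. The cardinality in (4.7) is therefore $\lesssim\Lambda^{d-m+1}$. By (4.6), the contribution of $Q$ is
$$\lesssim|\mathcal T|^{-1}\,2^\Lambda\Lambda^{d+1}\lesssim2^\Lambda\Lambda=t_\Lambda^{-1}.\qquad∎$$

**Lemma 4.7.** *If $\frac12<\zeta<\frac12+\frac1{4h}$, then $s_t(Y(\zeta))\gtrsim\omega_\zeta(t)$ for all sufficiently small $t$.*

*Proof.* The assumption says that $0<h\theta<1/2$. Hence $\omega_\zeta$ belongs to $L^{4/3}(0,1)$ and to $L^2(1,\infty)$.

Put $f(x)=t_\Lambda^{1/2}s_{xt_\Lambda}(T)$ and $g=g_{\zeta,t_\Lambda}$. By Lemma 4.6 and (A.2),
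$$\int_0^\infty f^2=1,\qquad\int_0^\infty f^4\lesssim1 .$$
Apply (A.4) to $T$ and $Y^J(\zeta)$, and let $J\to\infty$. Dominated convergence applies by (3.3) and Lemma 4.4, since $T$ is bounded. The last claim of Lemma 4.6 then gives $\int_0^\infty fg\gtrsim1$.

Split this integral at $\delta$ and $1/\delta$, where $0<\delta<1$. Hölder's inequality, (4.5) and the monotonicity of $g$ give
$$1\lesssim\|\omega_\zeta\|_{L^{4/3}(0,\delta)}+\delta^{-1/2}g(\delta)+\|\omega_\zeta\|_{L^2(1/\delta,\infty)},$$
with a constant independent of $\delta$ and $\Lambda$. The two outer terms tend to zero with $\delta$. For a suitable fixed $\delta$, we conclude that $s_{\delta t_\Lambda}(Y(\zeta))\gtrsim\omega_\zeta(t_\Lambda)$ for every $\Lambda$.

Given a small $t$, choose $\Lambda$ with $\delta t_{\Lambda+1}<t\le\delta t_\Lambda$. Then $s_t(Y(\zeta))\ge s_{\delta t_\Lambda}(Y(\zeta))$, while $\omega_\zeta(t)\le\omega_\zeta(\delta/4)\,\omega_\zeta(t_\Lambda)$ by (4.1). ∎

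### 4.3. Extrapolation

The next lemma combines the subharmonicity of logarithmic determinants, familiar from [Bro86], with the convexity argument of complex interpolation.

**Lemma 4.8.** *For all real $\alpha,\beta$, the function*
$$\zeta\longmapsto\tau\log\big(1+e^{2(\alpha\zeta+\beta)}|Y(\zeta)|^2\big)$$
*is finite and convex on $(1/2,\infty)$.*

*Proof.* The formula defining $Y^J(\zeta)$ makes sense for complex $\zeta$. Thus $F(\zeta)=e^{\alpha\zeta+\beta}Y^J(\zeta)$ is an entire function with values in $\mathcal M$. Put $\phi_J=\tau\log(1+F^*F)$. Then $\partial_\zeta\phi_J=\tau\big((1+F^*F)^{-1}F^*F'\big)$. Differentiating again and using $1-F(1+F^*F)^{-1}F^*=(1+FF^*)^{-1}$, we get
$$\partial_{\bar\zeta}\partial_\zeta\phi_J=\tau\big((1+F^*F)^{-1}(F')^*(1+FF^*)^{-1}F'\big)\ge0 .$$
So $\phi_J$ is subharmonic.

The operator $Y^J(\zeta)$ is the product of the elements $u_va_v^{-\zeta}\sum_{j\le J}q_{v,j}$. Each of these is $R$-diagonal, and its modulus depends only on $\operatorname{Re}\zeta$. Its $*$-distribution therefore depends only on $\operatorname{Re}\zeta$. By (A.1), the same holds for their joint $*$-distribution, and hence for $\phi_J$. It follows that $\phi_J$ is convex on the real line.

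For real $\zeta>1/2$, formula (A.2) gives
$$\phi_J(\zeta)=\int_0^1\log\big(1+e^{2(\alpha\zeta+\beta)}s_t(Y^J(\zeta))^2\big)\,dt .$$
By (3.3), Lemma 4.4 and dominated convergence, this tends to the function in the statement, which is finite. A pointwise limit of convex functions is convex. ∎

*Proof of Theorem 4.1.* The upper bound is Lemma 4.4. Fix $\frac12<\zeta_-<\zeta_0<\frac12+\frac1{4h}$. By Lemma 4.7, it remains to prove the lower bound at a given $\zeta_+>\zeta_0$.

For a constant $M>0$ to be chosen, put
$$\Phi_t(\zeta)=\frac1t\,\tau\log\Big(1+\frac{e^{2M(\zeta-\zeta_0)}}{\omega_\zeta(t)^2}|Y(\zeta)|^2\Big)=\int_0^\infty\log\big(1+e^{2M(\zeta-\zeta_0)}g_{\zeta,t}(x)^2\big)\,dx .$$
Since $\log\omega_\zeta(t)$ is affine in $\zeta$, Lemma 4.8 shows that $\Phi_t$ is convex.

By Lemma 4.7, there is $\eta>0$, independent of $M$, such that for all small $t$,
$$\Phi_t(\zeta_0)\ge\log\big(1+g_{\zeta_0,t}(1)^2\big)\ge\eta .$$
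For every $\zeta>1/2$ and $K>0$, the function $\log(1+K\omega_\zeta^2)$ is integrable on $(0,\infty)$, and its integral tends to zero with $K$. By (4.5), we can therefore fix $M$ so large that $\Phi_t(\zeta_-)\le\eta$ for all $t$. Convexity now forces
$$\Phi_t(\zeta_+)\ge\Phi_t(\zeta_0)\ge\eta\qquad\text{for all small }t .$$

By (4.5) again, we can fix $\delta\in(0,1)$, independent of $t$, such that the region outside $[\delta,1/\delta]$ contributes at most $\eta/2$ to the integral $\Phi_t(\zeta_+)$. Then
$$\frac\eta2\le\frac1\delta\log\big(1+e^{2M(\zeta_+-\zeta_0)}g_{\zeta_+,t}(\delta)^2\big).$$
Hence $s_{\delta t}(Y(\zeta_+))\gtrsim\omega_{\zeta_+}(t)\gtrsim\omega_{\zeta_+}(\delta t)$ for all small $t$, where the last step uses (4.1). ∎

## 5. The hard edge of graph-dependent measures

### 5.1. Relation to random tensor networks

Put $\varphi(\varepsilon)=(\varepsilon L(\varepsilon)^\kappa)^{1/(h+1)}$.

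**Theorem 5.1.** *For every nonempty finite poset $P$ and all sufficiently small $\varepsilon>0$,*
$$\mu_P([0,\varepsilon])\asymp\varphi(\varepsilon)\asymp\varepsilon^{\frac1{h+1}}\big(\log(1/\varepsilon)\big)^{\frac{N-h+d}{h+1}}.$$
*In particular, for $\alpha>0$ the negative moment $\int x^{-\alpha}\,d\mu_P(x)$ is finite if and only if $\alpha<1/(h+1)$.*

*Proof.* By Lemma 3.2, (3.1) and (A.2), the mass $\mu_P([0,\varepsilon])$ is the Lebesgue measure of
$$\{t\in(0,1):\ s_t(Y(1))^2\ge1/\varepsilon\}.$$
Theorem 4.1 gives $s_t(Y(1))^2\asymp\omega_1(t)^2=t^{-h-1}L(t)^\kappa$ for small $t$. For fixed $x>0$,
$$\varepsilon\,\omega_1(x\varphi(\varepsilon))^2\longrightarrow x^{-h-1}(h+1)^{-\kappa}\qquad(\varepsilon\to0).$$
Hence, for small $\varepsilon$, the point $x\varphi(\varepsilon)$ belongs to the above set if $x$ is a small enough constant, and does not if $x$ is a large enough constant. Since $s_t$ is non-increasing, the estimate follows. The last claim follows from
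$$\int x^{-\alpha}d\mu_P(x)=\alpha\int_0^\infty\varepsilon^{-\alpha-1}\mu_P([0,\varepsilon])\,d\varepsilon .\qquad∎$$

The theorem determines how much weight is lost when the smallest Schmidt coefficients are discarded.

**Corollary 5.2.** *Consider a network as in Section 2.1 with at least two min-cuts. For $\varepsilon>0$ not an atom of $\mu_P$, the limits*
$$t(\varepsilon)=\lim_{D\to\infty}\frac1R\,\mathbb E\,\#\{i:\lambda_i\le\varepsilon/R\},\qquad w(\varepsilon)=\lim_{D\to\infty}\mathbb E\sum_{i:\ \lambda_i\le\varepsilon/R}\lambda_i$$
*exist. For small such $\varepsilon$, they satisfy $t(\varepsilon)\asymp\varphi(\varepsilon)$ and*
$$w(\varepsilon)\asymp\frac{t(\varepsilon)^{h+2}}{\log^\kappa(1/t(\varepsilon))}.$$

*Proof.* Weak convergence gives $t(\varepsilon)=\mu_P([0,\varepsilon])$ and $w(\varepsilon)=\int_{[0,\varepsilon]}x\,d\mu_P(x)$. By Theorem 5.1, there is a fixed $\delta>0$ such that $\mu_P([0,\delta\varepsilon])\le t(\varepsilon)/2$ for small $\varepsilon$. Hence $w(\varepsilon)\asymp\varepsilon\,t(\varepsilon)$. Finally, $\varepsilon\asymp t(\varepsilon)^{h+1}L(t(\varepsilon))^{-\kappa}$. ∎

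*Remark 5.3.* Hastings also studies networks in which one and the same Gaussian tensor is placed at all vertices, which then have a common degree. By [Has17, Corollary 1], that ensemble has the same limiting measure, so Theorem 5.1 applies to it as well.

Lemma 2.3 gives the following examples.

| Poset | $h$ | $N$ | $d$ | Order of $\mu_P([0,\varepsilon])$ |
|---|---|---|---|---|
| Chain of $h$ elements | $h$ | $h$ | $0$ | $\varepsilon^{1/(h+1)}$ |
| Antichain of $w$ elements | $1$ | $w$ | $w-1$ | $\varepsilon^{1/2}L(\varepsilon)^{w-1}$ |
| Two disjoint chains of 2 elements | $2$ | $4$ | $1$ | $\varepsilon^{1/3}L(\varepsilon)$ |
| The "N" poset | $2$ | $4$ | $2$ | $\varepsilon^{1/3}L(\varepsilon)^{4/3}$ |
| Running example of [HN25] | $5$ | $9$ | $2$ | $\varepsilon^{1/6}L(\varepsilon)$ |
| Product of chains $[a]\times[b]$ | $a+b-1$ | $ab$ | $(a-1)(b-1)$ | $\big(\varepsilon L(\varepsilon)^{2(a-1)(b-1)}\big)^{1/(a+b)}$ |

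The first two rows recover the classical cases. The "N" poset is the smallest one that is not series-parallel, and the running example of [HN25] contains a copy of it. The last row is the min-cut poset of an $a\times b$ square lattice whose left and bottom legs belong to $A$, and whose right and top legs belong to $B$.

### 5.2. Counting order morphisms

For a chain, $m_n(P)$ is a Fuss–Catalan number and has an algebraic generating function. The logarithm in Theorem 5.1 obstructs such formulas for other posets. Recall that a sequence is *P-recursive* if it satisfies a nontrivial linear recurrence with polynomial coefficients. Equivalently, its generating function satisfies a nontrivial linear differential equation with polynomial coefficients.

We use the following consequence of theorems of Chudnovsky and Katz on $G$-functions; see [And00, Section 3]. If a power series has integer coefficients, has positive radius of convergence, and satisfies such a differential equation, then its minimal equation has only regular singular points on the Riemann sphere, all with rational exponents. This is a standard tool for proving that counting sequences are not P-recursive.

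**Theorem 5.4.** *Let $P$ be a nonempty finite poset, and let*
$$\Psi(z)=1+\sum_{n\ge1}|\operatorname{Ord}(P,NC(n))|\,z^n .$$

1. *If $h+1$ does not divide $\kappa$, then the sequence $|\operatorname{Ord}(P,NC(n))|$ is not P-recursive.*
2. *If $P$ has more than one longest chain, then $\Psi$ is transcendental over $\mathbb C(z)$.*

*Remark 5.5.* The first statement applies to the "N" poset. It also applies to $[a]\times[a]$ for every $a\ge2$, since $a$ does not divide $(a-1)^2$.

*Proof.* The formula $\Psi(z)=\int(1-zx)^{-1}d\mu_P(x)$ continues $\Psi$ analytically along the negative real axis. For $y>0$,
$$\Psi(-y)=\int_0^\infty\frac{\mu_P([0,x/y])}{(1+x)^2}\,dx .$$
The upper bound of Theorem 5.1 holds for all $\varepsilon>0$ after enlarging the constant. Also $\varphi(x/y)\le\varphi(x)\varphi(1/y)$, and $\varphi(x)(1+x)^{-2}$ is integrable on $(0,\infty)$. In the other direction, $\Psi(-y)\ge\frac12\mu_P([0,1/y])$. Therefore
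$$\Psi(-y)\asymp y^{-\frac1{h+1}}(\log y)^{\frac\kappa{h+1}}\qquad(y\to+\infty). \tag{5.1}$$

Suppose that the sequence is P-recursive. By the result just quoted, for large $y$ the function $\Psi(-y)$ is a finite sum of terms $y^r(\log y)^kf(1/y)$, with $r\in\mathbb Q$, $k\in\mathbb N$ and $f$ holomorphic at zero. It is thus asymptotic to a nonzero multiple of $y^r(\log y)^k$ for some such $r$ and $k$. Comparison with (5.1) gives $\kappa=(h+1)k$, which proves (1).

If $\Psi$ is algebraic, its Puiseux expansion at infinity contains no logarithm. Then (5.1) forces $\kappa=0$, so $N=h$ and the longest chain is unique. This proves (2). ∎

Two questions remain open. We have not shown that the ratio $\mu_P([0,\varepsilon])/\varphi(\varepsilon)$ has a limit. We have also not treated the unequal dimensions $D_e=r_eD^{c_e}$ allowed in [HN25]. In that setting the factors of $X$ can be rectangular, and the inverse no longer factors as it does in Definition 3.1.

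## Appendix A. Free probability and singular numbers

**Graph products.** Let $(\mathcal M_v)_{v\in P}$ be von Neumann algebras with faithful normal tracial states. They embed, preserving the traces, in a von Neumann algebra $\mathcal M$ with a faithful normal tracial state $\tau$, called their graph product over the incomparability graph of $P$ [Mło04, CF17]. In $\mathcal M$, the algebras of incomparable elements commute. For $x_i\in\mathcal M_{v_i}$, mixed moments are given by [SW16, Theorem 5.2]:
$$\tau(x_1\cdots x_m)=\sum_\pi\ \prod_{V\in\pi}\operatorname{cum}(x_i:i\in V). \tag{A.1}$$
Here $\operatorname{cum}$ is the free cumulant. The sum runs over the partitions $\pi$ of $\{1,\dots,m\}$ such that the label $v_i$ is constant on each block, and two distinct blocks cross only if their labels are incomparable. In particular, blocks with the same label do not cross.

**$R$-diagonal elements.** We use the following facts from [NS06, Lecture 15]. If $u$ is a Haar unitary that is $*$-free from $b$, then $ub$ is $R$-diagonal and has trace zero. In a tracial space, the $*$-distribution of an $R$-diagonal element is determined by the distribution of its modulus. If $b$ is quarter-circular, then $c=ub$ is circular: its only nonzero free cumulants are $\operatorname{cum}(c,c^*)=\operatorname{cum}(c^*,c)=1$.

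**Singular numbers.** The closed densely defined operators affiliated with $\mathcal M$ form a $*$-algebra. The rank $\operatorname{rk}x$ of such an operator is the trace of the support projection of $|x|$. It is subadditive, and $\operatorname{rk}(xy)\le\min\{\operatorname{rk}x,\operatorname{rk}y\}$. The generalized singular numbers are
$$s_t(x)=\inf\{\lambda\ge0:\ \tau(\mathbf 1_{(\lambda,\infty)}(|x|))\le t\}\qquad(t>0).$$
They are non-increasing and right continuous in $t$, and vanish for $t\ge1$. We write $\|x\|_r=\tau(|x|^r)^{1/r}$. The following properties are standard [FK86]:
$$\tau(f(|x|))=\int_0^1f(s_t(x))\,dt\qquad\text{for Borel }f\ge0, \tag{A.2}$$
$$s_{t+r}(x+y)\le s_t(x)\qquad\text{if }\operatorname{rk}y\le r, \tag{A.3}$$
$$|\tau(x^*y)|\le\int_0^1s_t(x)\,s_t(y)\,dt\qquad\text{for }x,y\in\mathcal M. \tag{A.4}$$
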